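\documentclass[11pt]{article}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\mix}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\topic}[1]{\medskip\noindent{\bf #1:}}
\DeclareMathOperator{\tran}{Tran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Aperture Lower Bounds for Learning Arbitrary Mixtures\\ under Every Ground Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

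\begin{document}
\maketitle

\begin{abstract}
We study how accurately a mixture of discrete distributions can be recovered when every sampled constituent is seen only through $K$ independent draws. Li, Rabani, Schulman and Swamy showed that arbitrary $k$-dimensional mixtures can be learned in transportation distance, and they stressed that the difficulty depends on the metric between constituents. We determine this dependence.

Our main result is a lower bound that holds for every norm and any number of samples. For every Euclidean norm, including all kernel distances, it is tight up to an absolute constant for all $k$ and $K$. The optimal error is $1/K$ times the largest sum of $\min(k,K)-1$ principal standard deviations of a distribution on the alphabet. For a general norm and $K\ge k$, the optimal error is $1/K$ times a factorization constant from discrepancy theory. This holds up to a constant factor for $K$-convex norms, and up to $O(\log k)$ for all norms. The hard instances come from a secret sharing scheme with one-bit shares for parties of arbitrary weights.
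\end{abstract}

\section{Introduction}

We study the limits of learning a statistical mixture from short samples. In a topic model, each document has its own distribution over the vocabulary, and we see only a few words drawn from it. More documents remove the sampling noise, but they do not make the documents longer. Some error therefore remains however large the corpus is.

Li, Rabani, Schulman and Swamy~\cite{LRSS} showed that this error is of order $1/K$ for a mixture of coins, each tossed $K$ times. They also learned every $k$-dimensional mixture to error $\epsilon$ from documents of length $\widetilde O(k^{11}/\epsilon^{10})$. They compare constituents in the $L_1$ metric, and they point out that the task is much easier in $L_2$. Other metrics are natural when words have embeddings, form a hierarchy, or are points in space. We ask how far a change of metric can improve their guarantees.

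\paragraph{The mixture model.}
A \emph{mixture} $\mix$ is a probability measure on the simplex $\Delta_n$ of distributions over the alphabet $[n]$. It is \emph{$k$-dimensional} if its support spans a linear space of dimension at most $k$. Taking $k=n$ imposes no restriction. A \emph{$K$-snapshot} consists of $K$ independent letters from a single hidden $p\sim\mix$, and $K$ is called the \emph{aperture}. Throughout, $2\le k\le n$ and $K\ge2$.

Fix a norm $\|\cdot\|$ on $\R^n$, the \emph{ground norm}. The transportation distance $\tran(\mix,\mix')$ is the least value of $\E\|p-p'\|$ over couplings of $\mix$ and $\mix'$. We study
\[
\Err(k,K)=\sup\{\tran(\mix,\mix'):\ \mix,\mix'\text{ are $k$-dimensional and have the same $K$-snapshot law}\}.
\]
With aperture $K$, no algorithm can guarantee error below $\Err(k,K)/2$ with probability above $1/2$, whatever its sample size. Conversely, the $k$-dimensional mixtures form a compact set, so the one that best fits the empirical snapshot law has error at most $\Err(k,K)+o(1)$ as the sample size grows. Thus $\Err(k,K)$ is the optimal error up to a factor of two.

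\paragraph{Our results.}
Our main result (Theorem~\ref{thm:lower}) turns any biorthogonal system on at most $\min(k,K)$ letters into two distant mixtures with identical snapshot laws. It makes no assumption on the ground norm. Together with an upper bound, it gives two characterizations.

First suppose that the norm is Euclidean. That is, letter $i$ has a feature vector $a_i$, and $\|x\|=|\sum_ix_ia_i|$. Let $\sigma_1(a;r)\ge\sigma_2(a;r)\ge\cdots$ be the square roots of the eigenvalues of the covariance matrix of $a_i$ when $i\sim r$. Then for all $k$ and $K$ (Theorem~\ref{thm:euclid}),
\[
\Err(k,K)=\Theta\Bigl(\frac1K\max_{r\in\Delta_n}\sum_{j<\min(k,K)}\sigma_j(a;r)\Bigr),
\]
with absolute constants.

For a general norm and $k\le K$ we prove (Theorem~\ref{thm:general})
\[
\frac{c\,\Lambda_k}{\kappa_k K}\ \le\ \Err(k,K)\ \le\ \frac{C\,\Lambda_k}{K}.
\]
Here $\Lambda_k$ is a Gaussian factorization constant of the worst $k$ letters, and $\kappa_k$ is a $K$-convexity constant; see Section~\ref{sec:prelim}. The factor $\kappa_k$ is bounded for norms that embed in $L_q$ with $1<q<\infty$ fixed, and it is $O(\log k)$ for every norm.

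To illustrate, let $h=\min(k,K)$. For the earthmover distance on a binary hierarchy of words, the optimal error is $\Theta(\log^{3/2}h/K)$. For the $L_2$ distance between distribution functions in dimension $D$, it is $\Theta_D(\log^Dh/K)$. In both cases the lower bound collects contributions from many scales at once (Section~\ref{sec:examples}).

By duality, $\Err(n,K)/2$ is the worst error in approximating a $1$-Lipschitz function on $\Delta_n$ uniformly by polynomials of degree $K$. So we also obtain the sharp order in Jackson's theorem on the simplex, for every Euclidean metric, dimension and degree.

Our upper bounds concern the aperture only; we do not optimize sample size or running time. We leave open the factor $\kappa_k$, and a matching upper bound for general norms when $k>K$.

\paragraph{Our techniques.}
The usual lower bound compares the number of moments with the size of a packing. It works at one scale at a time, whereas the formulas above are sums over all scales. We combine the scales in three steps.

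First, we share a secret bit among $d$ coordinates of arbitrary weights, giving each coordinate one bit. Sets of small weight learn nothing, and any encodings of $0$ and $1$ differ on a set of large weight. Repeating the encodings periodically gives two measures on $\Z^d$. Their supports are far apart in the weighted sense, and they agree at all frequencies that are small in the weighted sense.

Second, we rescale each coordinate by an independent random factor. The contraction principle then converts weighted distance into distance in any given norm. We use this twice: in space for the ground norm, and in frequency for an $L_q$ norm with $q$ slightly above $1$.

Third, we confine the two measures to the simplex by multiplying them with a nonnegative band-limited window. Such a window cannot vanish outside the simplex. We build one whose mass outside is negligible even against the growth of a polynomial of degree $K$.

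For the upper bound, we show that a polynomial of degree $K$ can imitate an observation of $p$ with Gaussian noise of size $1/K$. Convex duality then matches the two bounds.

\paragraph{Related work.}
Rabani, Schulman and Swamy~\cite{RSS} proved that $k$-spike mixtures need aperture $2k-1$ for exact recovery. Their examples also give the $\Omega(1/\epsilon)$ lower bound quoted in~\cite{LRSS}. Fan and Li~\cite{FL} improved the $k$-spike algorithms. The coin problem was sharpened in~\cite{TKV,VKVK}, and~\cite{TKV} treats several coins at once, with constants that depend on their number. These papers work with a fixed metric. So do the multivariate Jackson theorems of Newman and Shapiro~\cite{NS} and Yudin~\cite{Yud}. For lower bounds by counting dimensions, see Lorentz~\cite{Lor}. We know of no published characterization of the error in terms of the ground norm.

The constant $\Lambda_k$ is adapted from the work of Dadush, Nikolov, Talwar and Tomczak-Jaegermann~\cite{DNTT} on vector balancing, which extends the $\gamma_2$ bound on hereditary discrepancy~\cite{MNT}. The convexity and the dual exponent $2/3$ in Section~\ref{sec:general} come from~\cite{DNTT}.

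Our upper bound translates quantum mean estimation into polynomials, in the spirit of~\cite{BBC}. The Fourier step is Jordan's~\cite{Jor}. Its use for means, with a decomposition by magnitude, follows Cornelissen, Hamoudi and Jerbi~\cite{CHJ}, whose bounds lose logarithmic factors. The repetition schedule is the one used in phase estimation~\cite{Hig}. Lower bounds for quantum algorithms do not in general apply to polynomials, so they do not give lower bounds on the aperture.

Our sharing scheme concatenates the general scheme of Komargodski, Naor and Yogev~\cite{KNY} with ramp schemes from random codes~\cite{CCG}. Weighted ramp schemes with longer shares appear in~\cite{BHS}, and the link between secret sharing and polynomial approximation is developed in~\cite{BIVW}. Our periodic measures resemble the code states of~\cite{GKP}, and our use of contraction resembles the small-ball method~\cite{Men}.

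\section{Preliminaries and notation}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $\varepsilon_j$ for independent uniform signs. For a subspace $V\subseteq\R^n$, let $V_0$ be the set of its vectors with coordinate sum zero. For $S\subseteq[n]$, let $\R^S$ and $\Delta_S$ be the vectors and the distributions supported on $S$, and put
\[
\|y\|_S^*=\max\{\ip yx:\ x\in\R^S_0,\ \|x\|\le1\}.
\]
Two mixtures have the same $K$-snapshot law exactly when they give the same integral to every polynomial of degree at most $K$. They then have the same matrix $\int pp^T\dd\mix$, so their supports span the same space.

\topic{The factorization constant}
Let $\Lambda(V)$ be the infimum of $\E\|Lg\|$ over all $d$ and all linear maps $R:\R^n\to\R^d$ and $L:\R^d\to\R^n$ such that
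\[
|Re_i|\le1\ \text{ for all }i,\qquad LRx=x\ \text{ for all }x\in V_0.
\]
Define $\Lambda_k=\max_{|S|\le k}\Lambda(\R^S)$. We may let $L$ take values in a larger normed space. Indeed, composing $L$ with the orthogonal projection onto $RV_0$ brings its range into $V_0$ and does not increase $\E\|Lg\|$.

\topic{$K$-convexity}
(The $K$ in this term is unrelated to the aperture.) The Gaussian $K$-convexity constant of a normed space is the $L_2$ operator norm of $\eta\mapsto\sum_jg_j\E[g_j\eta]$, acting on functions $\eta(g)$ with values in that space. It is the same for a space and its dual. Let $\kappa_k$ be its maximum over the spaces $(\R_0^S,\|\cdot\|)$ with $|S|\le k$. Then $\kappa_k=O(\log k)$ for every norm, and $\kappa_k=O_q(1)$ for subspaces of $L_q$ with $1<q<\infty$; see~\cite[Chapter 2]{Pis}.

\topic{Principal standard deviations}
For points $u_1,\dots,u_n$ in a Euclidean space and $r\in\Delta_n$, define $\sigma_j(u;r)$ as in the introduction, padded with zeros. Let $S$ be the support of $r$, and equip $\R^S$ with the norm $|x|_r=(\sum_{i\in S}x_i^2/r_i)^{1/2}$. Then the $\sigma_j(u;r)$ are the singular values of the map $x\mapsto\sum_ix_iu_i$ on $(\R_0^S,|\cdot|_r)$. By Cauchy--Schwarz, any $x_1,\dots,x_d\in\R^S$ satisfy
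\begin{equation}\label{eq:cs}
\sum_{i\in S}\Bigl(\sum_jx_{j,i}^2\Bigr)^{1/2}\le\Bigl(\sum_j|x_j|_r^2\Bigr)^{1/2}.
\end{equation}

We use the following known results.

\begin{proposition}[Symmetrization and contraction {\cite[Chapters 4 and 6]{LT}}]\label{prop:contr}
For independent bounded processes $X_j(t)$,
\[
\E\sup_t\sum_j(X_j(t)-\E X_j(t))\le2\,\E\sup_t\sum_j\varepsilon_jX_j(t).
\]
If $T\subset\R^d$ is bounded and each $\phi_j$ is $\ell$-Lipschitz with $\phi_j(0)=0$, then
\[
\E\sup_{t\in T}\sum_j\varepsilon_j\phi_j(t_j)\le\ell\,\E\sup_{t\in T}\sum_j\varepsilon_jt_j.
\]
\end{proposition}

\begin{theorem}[\cite{BSS}]\label{thm:bss}
For $v_1,\dots,v_n\in\R^d$ there are $s_i\ge0$, at most $4d$ of them nonzero, with $\sum v_iv_i^T\preceq\sum s_iv_iv_i^T\preceq9\sum v_iv_i^T$.
\end{theorem}

\begin{theorem}[\cite{Ing}]\label{thm:ingham}
There is a function $\psi$ supported on $[-\frac12,\frac12]$ with $\int|\psi|^2=1$ and $|\widehat\psi(\zeta)|\le C\exp(-|\zeta|^{0.9})$.
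\end{theorem}

\section{Mixtures with identical snapshots: the lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $S$ be a set of at most $\min(k,K)$ letters. Let $x_1,\dots,x_d\in\R_0^S$ and $y_1,\dots,y_d\in\R^n$ satisfy $\ip{y_j}{x_j}=\alpha_j>0$, and $\ip{y_j}{x_l}=0$ for $j\ne l$. Put
\[
X=\sum_{i\in S}\Bigl(\sum_jx_{j,i}^2\Bigr)^{1/2},\qquad Y=\E\Bigl\|\sum_j\varepsilon_jy_j\Bigr\|_S^*.
\]
Then two mixtures on $\Delta_S$ witness that
\[
\Err(k,K)\ge\frac cK\cdot\frac{\bigl(\sum_j\sqrt{\alpha_j}\bigr)^2}{XY}.
\]
\end{theorem}

The proof uses three lemmas, one for each step described in the introduction. Given a probability vector $w\in\R^d$, call $z\in\Z^d$ \emph{heavy} if $\sum_{j:\,z_j\text{ odd}}w_j\ge1/400$.

\subsection{Sharing a bit among weighted coordinates}

\begin{lemma}\label{lm:share}
For every probability vector $w\in\R^d$ there are distributions $\calD_0,\calD_1$ on $\{0,1\}^d$ such that:
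\begin{enumerate}
\item[(i)] they have the same marginal on every set $T$ of coordinates with $w(T)\le1/400$;
\item[(ii)] $z-z'$ is heavy whenever $z$ is in the support of $\calD_0$ and $z'$ is in the support of $\calD_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first recall the scheme of~\cite{KNY}. Let $\calA$ be an upward closed family of nonempty subsets of $\{0,\dots,m\}$. Then a bit $b$ can be shared so that sets in $\calA$ determine $b$, the shares of any other set have a law independent of $b$, and party $t$ holds at most $2^t$ bits.

To see this, use induction on the number of parties. Let $\calA_0$ consist of the members of $\calA$ that omit $0$, and let $\calA_1=\{J\subseteq\{1,\dots,m\}:J\cup\{0\}\in\calA\}\supseteq\calA_0$. Share $b$ among parties $1,\dots,m$ according to $\calA_0$. If $\{0\}\in\calA$, give $b$ to party $0$. Otherwise give party $0$ a uniform bit $u$, and independently share $b\oplus u$ according to $\calA_1$. Reconstruction and the size bound are immediate. An unauthorized set that contains $0$ learns nothing from either sharing. One that omits $0$ learns at most the uniform bit $b\oplus u$.

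Next, for $\ell=2^s\ge8$ there are matrices $A_s,B_s\in\mathbb F_2^{\ell\times\ell/4}$ with two properties. The word $A_sv+B_sv'$ has more than $\ell/50$ ones whenever $(v,v')\ne0$, and any set of at most $\ell/50$ rows of $B_s$ is linearly independent. Indeed, at most $2^{0.15\ell}$ words have at most $\ell/50$ ones. So random matrices fail with probability at most $2^{-0.35\ell}+2^{-0.1\ell}<1$.

Now sort the weights in decreasing order. If $w_1>1/30$, let $\calD_b$ be the point mass at $(b,0,\dots,0)$. Otherwise, pad with coordinates of weight zero, to be deleted at the end, so that the coordinates split into blocks $I_s=\{2^s,\dots,2^{s+1}-1\}$. Let $\omega_s=2^s\min_{j\in I_s}w_j$ and $\omega=\sum_{s\ge3}\omega_s$. Since $w(I_{s+1})\le2\omega_s$, we have $1\le15w_1+2\omega$, and so $\omega\ge1/4$.

Treat the blocks with $s\ge3$ as parties, and authorize a set $J$ if $\sum_{s\in J}\omega_s>\omega/2$. Share $b$ as above. Block $s$ receives at most $2^{s-3}$ bits, which we pad to a vector $v_s$ of length $2^{s-2}$. Write $A_sv_s+B_sv'_s$ on $I_s$, where the $v_s'$ are independent and uniform. Write zeros on the first three blocks. This defines $\calD_b$.

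For (i), let $J=\{s\ge3:|T\cap I_s|>2^s/50\}$. Then $\sum_{s\in J}\omega_s\le50w(T)\le\omega/2$, so $J$ is unauthorized. In the other blocks with $s\ge3$, the bits in $T$ are uniform and independent of all shares. For (ii), the blocks in which two encodings of different bits have equal shares form an unauthorized set. The remaining blocks have $\sum\omega_s\ge\omega/2$, and in each of them the encodings differ on weight at least $\omega_s/50$. The total is at least $\omega/100\ge1/400$.
\end{proof}

\subsection{From weights to norms}

\begin{lemma}\label{lm:spacing}
Let $v_1,\dots,v_d$ be nonzero functionals on a finite-dimensional space with norm $\nu$ and dual norm $\nu^*$. Let $w$ be a positive probability vector, and let $h_1,\dots,h_d$ be independent with $\log_2h_j$ uniform on $[-1,1]$. With probability at least $3/4$, every $x$ for which $(h_j\ip{v_j}{x}/w_j)_j$ is a heavy integer vector satisfies
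\[
\nu(x)\ge c\Big/\E\,\nu^*\Bigl(\sum_j\varepsilon_jv_j\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\phi(u)=\frac1{120}\dist(u,2\Z)-\dist(u,\Z)$. This function is $2$-Lipschitz. It equals $0$ at even integers and $1/120$ at odd integers.

We claim that $\E\phi(h_j\tau)\le0$ for every real $\tau$. If $|\tau|\le1/4$, both distances equal $|h_j\tau|$. Otherwise $h_j\tau$ has density at most $1.5/|\tau|$ on an interval of length $1.5|\tau|$. It is then within $1/60$ of an integer with probability at most $(1.5|\tau|+2)\cdot\frac1{30}\cdot\frac{1.5}{|\tau|}\le\frac12$. Hence $\E\dist(h_j\tau,\Z)\ge1/120$, which proves the claim.

Let $F(x)=\sum_jw_j\phi(h_j\ip{v_j}x/w_j)$ and $U=\sup_{\nu(x)\le\rho}(F(x)-\E F(x))\ge0$. The maps $t\mapsto w_j\phi(h_jt/w_j)$ are $4$-Lipschitz, so Proposition~\ref{prop:contr} gives $\E U\le8\rho\,\E\nu^*(\sum_j\varepsilon_jv_j)$. If some $x$ with $\nu(x)\le\rho$ yields a heavy integer vector, then $U\ge F(x)\ge1/48000$. Markov's inequality finishes the proof.
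\end{proof}

\subsection{Confining the mixtures to the simplex}

For $f\in\R^N$ write $[f]_q=(\frac1N\sum_a|f_a|^q)^{1/q}$. Let $Q=[-\frac12,\frac12]^N$, let $T_N$ be the Chebyshev polynomial of degree $N$, and define
\[
G(f)=T_N\Bigl(1+\frac2N\sum_{a:\,|f_a|>1/2}|f_a|\Bigr)\ge1.
\]
The following lemma is proved in Appendix~\ref{app:window}.

\begin{lemma}\label{lm:window}
There is an absolute constant $C_0$ with the following property. For every $N$ there is a probability density $W$ on $\R^N$ such that $\widehat W$ is supported in $\{\zeta:[\zeta]_{1.1}\le C_0\}$ and $\int_{\R^N\setminus Q}GW\le0.01$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\alpha=(\sum_j\sqrt{\alpha_j})^2$ and $w_j=\sqrt{\alpha_j/\alpha}$. Take $\calD_0,\calD_1$ from Lemma~\ref{lm:share}.

\emph{Step 1: coordinates.}
Let $X_i=(\sum_jx_{j,i}^2)^{1/2}$. Give letter $i\in S$ a set of $n_i=\lfloor KX_i/X\rfloor+1$ slots. The total number $N$ of slots satisfies $K\le N\le2K$. For $f\in\R^N$ with average $\bar f$, define
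\[
p(f)_i=\frac1N\sum_{a\text{ a slot of }i}(1+f_a-\bar f).
\]
The entries of $p(f)$ sum to one, and $p(Q)\subseteq\Delta_S$. The linear part $\dot p$ of this map takes values in $\R^S_0$ and satisfies $\|\dot p(f)\|_1\le2[f]_1$.

Every polynomial $P$ of degree at most $K$ satisfies
\begin{equation}\label{eq:growth}
|P(p(f))|\le G(f)\max_{\Delta_S}|P|.
\end{equation}
Indeed, let $t=\|p(f)\|_1$. Zeroing the entries of $f$ outside $[-\frac12,\frac12]$ gives a point of $Q$, so $t$ is at most the argument of $T_N$ in $G(f)$. If $t>1$, write $p(f)=\frac{1+t}2p^++\frac{1-t}2p^-$ with $p^\pm\in\Delta_S$. Chebyshev's extremal inequality on the line through $p^+$ and $p^-$ gives $|P(p(f))|\le T_K(t)\max_{\Delta_S}|P|$, and~\eqref{eq:growth} follows.

Let $f_j\in\R^N$ equal $Nx_{j,i}/n_i$ on the slots of $i$. Then $\dot p(f_j)=x_j$, and $(\sum_jf_{j,a}^2)^{1/2}\le2X$ for every slot $a$. By Khintchine's inequality,
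\begin{equation}\label{eq:khin}
\E\Bigl[\sum_j\varepsilon_jf_j\Bigr]_{11}\le CX.
\end{equation}

\emph{Step 2: the lattice.}
We apply Lemma~\ref{lm:spacing} twice. The first application is to the $y_j$ on $(\R_0^S,\|\cdot\|)$, with multipliers $h_j$. The second is to the $f_j$ on $(\R^N,[\cdot]_{1.1})$, whose dual norm is $N[\cdot]_{11}$, with multipliers $1/h_j$. Since $1/h_j$ has the same law as $h_j$, we can fix $h$ so that both conclusions hold. For $\lambda>0$ define $Z:\R^N\to\R^d$ by
\[
(Zf)_j=\lambda h_j\ip{y_j}{\dot p(f)}/w_j.
\]
Then $Zf_j=\lambda\alpha h_jw_je_j$, so $Z$ is onto.

Let $u\in\Z^d$ be heavy. We have $u_j=h_j^{-1}\ip{f_j}{Z^Tu/(\lambda\alpha)}/w_j$. The second application and~\eqref{eq:khin} give $[Z^Tu]_{1.1}\ge c\lambda\alpha/(KX)$. Choose $\lambda=CKX/\alpha$ with $C$ large enough that
\begin{equation}\label{eq:freq}
[\pi Z^Tu]_{1.1}>C_0\qquad\text{for every heavy }u.
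\end{equation}
The first application gives, with $\rho=c/(\lambda Y)$,
\begin{equation}\label{eq:sep}
\|p(f)-p(f')\|\ge\rho\qquad\text{whenever $Z(f-f')$ is a heavy integer vector.}
\end{equation}

\emph{Step 3: matching the moments.}
Let $s$ range over the torus $\R^d/2\Z^d$ with its uniform probability measure. By Fubini's theorem, Lebesgue measure on $\R^N$ equals $\int m_s\dd s$, where $m_s$ is a measure on $\{f:Zf\equiv s\}$. With $W$ from Lemma~\ref{lm:window}, define
\[
\mu_{b,s}=W\cdot\E_{z\sim\calD_b}\,m_{s+z}\qquad(b=0,1).
\]
Let $P$ have degree at most $K$. The function $H=(P\circ p)W$ is integrable by~\eqref{eq:growth}. Its Fourier transform is a combination of derivatives of $\widehat W$, so it vanishes where $[\zeta]_{1.1}>C_0$. The Fourier coefficient of $s\mapsto\int P\circ p\dd(\mu_{0,s}-\mu_{1,s})$ at $u\in\Z^d$ is
\[
\Bigl(\E_{\calD_0}(-1)^{\ip uz}-\E_{\calD_1}(-1)^{\ip uz}\Bigr)\int H(f)e^{-\ii\pi\ip{Z^Tu}{f}}\dd f.
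\]
If $u$ is not heavy, the first factor vanishes by Lemma~\ref{lm:share}(i). If $u$ is heavy, the second vanishes by~\eqref{eq:freq}. Apply this to a finite basis of polynomials. For almost every $s$, the measures $\mu_{0,s}$ and $\mu_{1,s}$ then give the same integral to every $P\circ p$. In particular they have the same mass.

The average of $\mu_{b,s}$ over $s$ has density $W$. So we can fix such an $s$ for which the common mass is positive and finite and, after both measures are scaled to mass one,
\[
\int_{\R^N\setminus Q}G\dd(\mu_{0,s}+\mu_{1,s})\le0.02.
\]

\emph{Step 4: removing the mass outside the simplex.}
Restrict $\mu_{b,s}$ to $Q$ and let $\mu_b$ be its image under $p$. The mass of $\mu_b$ lies in $[0.98,1]$. By~\eqref{eq:growth},
\[
\Bigl|\int P\dd(\mu_0-\mu_1)\Bigr|\le0.02\max_{\Delta_S}|P|\qquad(\deg P\le K).
\]
By the Hahn--Banach and Riesz theorems, this functional of $P$ is represented by a signed measure $\tau^+-\tau^-$ on $\Delta_S$ of total variation at most $0.02$. Thus $\mu_0+\tau^-$ and $\mu_1+\tau^+$ have the same moments up to degree $K$, and a common mass of at most $1.02$. Normalize them to mixtures $\mix_0$ and $\mix_1$. These are $k$-dimensional and have the same $K$-snapshot law.

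By Lemma~\ref{lm:share}(ii) and~\eqref{eq:sep}, the supports of $\mu_0$ and $\mu_1$ are at distance at least $\rho$. The distance to the support of $\mu_0$, truncated at $\rho$, is $1$-Lipschitz. Integrating it gives
\[
\tran(\mix_0,\mix_1)\ge\frac{0.98-0.02}{1.02}\,\rho\ge\frac{c\,\alpha}{KXY}.\qedhere
\]
\end{proof}

\section{From snapshots to Gaussian noise: the upper bound}\label{sec:upper}

A \emph{channel of degree $K$} is a family of probability measures, indexed by $p\in\Delta_n$, that is a polynomial of degree at most $K$ in $p$ with finite signed measures as coefficients. Drawing a $K$-snapshot is one example. Running channels independently adds their degrees, and processing the output does not raise the degree.

If two mixtures have the same $K$-snapshot law, then a channel of degree $K$ has the same output law under both. We can couple the mixtures through this output. So if the output is within expected distance $\epsilon$ of $p$ for all $p$ in their supports, their transportation distance is at most $2\epsilon$.

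\begin{theorem}\label{thm:upper}
Let $R:\R^n\to\R^d$ have columns of length at most one, let $L$ map $\R^d$ linearly into a normed space, and put $\Lambda=\E\|Lg\|$. For every $K\ge1$ there is a channel of degree $K$ whose output is within expected distance $C\Lambda/K$ of $LRp$, for all $p\in\Delta_n$.
\end{theorem}

If $LR$ is the identity on $V_0$, then $LRp-p$ is constant on $V\cap\Delta_n$ and can be subtracted. Hence
\begin{equation}\label{eq:upper}
\Err(k,K)\le\frac CK\sup\{\Lambda(V):\ V\text{ is spanned by at most $k$ distributions}\}.
\end{equation}

We need one fact about univariate polynomials, proved in Appendix~\ref{app:phase}.

\begin{lemma}\label{lm:phase}
Let $M>0$, $0<\delta<1$, and let $\ell\ge1$ be an integer. There is a complex polynomial $P$ of degree at most $CM/(\ell\delta^2)$ with $|P|\le1$ on $[0,1]$ and $|P(u)-e^{\ii Mu}|\le\delta$ for $0\le u\le1/(8\ell^2)$.
\end{lemma}

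\begin{lemma}\label{lm:channel}
For every $T\ge1$ there is a channel of degree $O(T)$ whose output is within $10\Lambda/T$ of $LRp$ with probability at least $0.9$, for all $p\in\Delta_n$.
\end{lemma}

\begin{proof}
Let $\xi=R^Tg$. For $j\ge0$ put
\[
u_j^\pm=\frac1{48}\sum_ip_i\min\{6,(\pm\xi_i-6j)_+\}\in[0,\tfrac18],
\]
so that $\ip g{Rp}=48\sum_j(u_j^+-u_j^-)$. Take $P_j$ from Lemma~\ref{lm:phase} with $M=48T$, $\ell=8^j$ and $\delta=10^{-3}2^{-j}$. For large $j$ we may take $P_j=1$. Then
\[
U_g(p)=\prod_jP_j(u_j^+)\overline{P_j(u_j^-)}
\]
is a polynomial in $p$ of degree $O(T)$. It is bounded by $1$ on $\Delta_n$, and its coefficients are bounded measurable functions of $g$.

Fix $p$. Each $\xi_i$ has variance at most one, so $\E[8u_j^\pm]\le e^{-18j^2}$. The condition $8u_j^\pm\le64^{-j}$ always holds for $j=0$. It fails for some $j\ge1$ with probability at most $2\sum_{j\ge1}64^je^{-18j^2}<10^{-5}$. Therefore
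\[
\E\bigl|U_g(p)-e^{\ii T\ip g{Rp}}\bigr|^2\le(0.004)^2+4\cdot10^{-5}<10^{-4}.
\]

Let $\gamma$ be the Gaussian density, and let $\Psi_p$ be the unitary Fourier transform of $g\mapsto\sqrt{\gamma(g)}\,U_g(p)$. The measure $|\Psi_p(y)|^2\dd y$ has mass at most one. Placing the missing mass at the origin gives a channel of degree $O(T)$. We output $Ly/T$.

With $e^{\ii T\ip g{Rp}}$ in place of $U_g(p)$, the point $y$ would be distributed as $TRp+g/2$. By Markov's inequality the output would then be accurate with probability at least $0.95$. By Plancherel's theorem, the actual probability is at least $(\sqrt{0.95}-0.01)^2>0.9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\|LRp\|\le\max_{|v|\le1}\|Lv\|\le2\Lambda$, so the output $0$ suffices when $K$ is bounded. Otherwise fix $J\ge0$ and let $\rho_j=10\Lambda2^{j-J}$.

For $j=0,\dots,J$, run $7(j+1)$ copies of Lemma~\ref{lm:channel} with $T=2^{J-j}$. Let $v_j$ be an output that is within $2\rho_j$ of more than half of these outputs, or any output if none is. Call level $j$ \emph{good} if $\|v_j-LRp\|\le3\rho_j$. By Hoeffding's inequality, it is good with probability at least $1-8^{-j-1}$.

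Start with $z=0$. For $j=J,\dots,0$, replace $z$ by $v_j$ if $\|v_j-z\|\le9\rho_j$. Every $v_j$ is accepted until the first bad level is reached. So the final error is at most $3\rho_0$ if all levels are good. It is at most $6\rho_j+9\sum_{l\le j}\rho_l\le24\rho_j$ if $j$ is the largest bad level. The expected error is thus $O(\rho_0)$. The degree is $O(\sum_j(j+1)2^{J-j})=O(2^J)$, so we may take $2^J=\Theta(K)$.
\end{proof}

\section{Learning $k$-dimensional mixtures under an arbitrary norm}\label{sec:general}

\begin{theorem}\label{thm:general}
For every ground norm and all $k\le K$,
\[
\frac{c\,\Lambda_k}{\kappa_kK}\le\Err(k,K)\le\frac{C\Lambda_k}K.
\]
\end{theorem}

We obtain the biorthogonal system from the optimality conditions for $\Lambda(V)$. Let $V$ be spanned by at most $k$ distributions. We may assume that $d=\dim V_0$ is positive; note that $d<k$. For $r\in\Delta_n$ with full support, define
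\[
\Lambda(V;r)=\min_T\ \E\|Tg\|\cdot\|T^{-1}\|_{\HS},
\]
where $T$ ranges over isomorphisms $\R^d\to(V_0,|\cdot|_r)$ and $\HS$ is the Hilbert--Schmidt norm. The minimum is attained, because the sublevel sets are compact after normalizing $\|T^{-1}\|_{\HS}=1$.

\begin{lemma}\label{lm:minimax}
$\Lambda(V)\le\sqrt2\,\sup_r\Lambda(V;r)$.
\end{lemma}

\begin{proof}
Let $\Lambda'$ be the supremum. For a positive semidefinite $n\times n$ matrix $M$ that is definite on $V_0$, let $g_M$ be a standard Gaussian vector of $V_0$ with the inner product $M$.

The function $M\mapsto\E\|g_M\|$ is convex. To check this on a segment, diagonalize both endpoints on $V_0$ in a common basis $b_j$. The function becomes $\E\|\sum_jm_j^{-1/2}g_jb_j\|$, with each $m_j$ affine. Now $\E\|\sum_jt_jg_jb_j\|$ is convex in $t$ and nondecreasing in each $t_j\ge0$, and $m^{-1/2}$ is convex. Hence $\mathcal C=\{M:\E\|g_M\|\le\Lambda'\}$ is convex.

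For each $r$ with full support, some $M\in\mathcal C$ has $\sum_ir_iM_{ii}=1$. Indeed, take an optimal $T$ with $\|T^{-1}\|_{\HS}=1$, and set $x^TMx=|T^{-1}\Pi x|^2$, where $\Pi$ is the $|\cdot|_r$-orthogonal projection onto $V_0$.

Suppose that no $M\in\mathcal C$ has all diagonal entries below $2$. Separation gives $r\in\Delta_n$ with $\sum_ir_iM_{ii}\ge2$ on $\mathcal C$. Mixing $r$ with a little of the uniform distribution contradicts the previous paragraph. So such an $M$ exists. Take $R=(M/2)^{1/2}$, and let $L$ be the orthogonal projection onto $RV_0$ followed by the inverse of $R|_{V_0}$. Then $Lg$ is distributed as $\sqrt2\,g_M$.
\end{proof}

\begin{lemma}\label{lm:sparse}
For any points $u_1,\dots,u_n$ and any $r\in\Delta_n$, there is $r'$ supported on at most $k$ letters such that $\sum_j\sigma_j(u;r')^\theta\ge\frac1{30}\sum_{j<k}\sigma_j(u;r)^\theta$ for $0<\theta\le1$.
\end{lemma}

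\begin{proof}
It suffices to get $\sigma_j(u;r')\ge\sigma_j(u;r)/3$ for $j\le m$, where $m\ge(k-1)/10$. If $k<8$, take $m=1$ and let $r'$ be uniform on the two letters that are extreme in the first principal direction. Otherwise take $m=\lfloor k/4\rfloor-1$, and let $\Pi$ project onto the first $m$ principal directions. Apply Theorem~\ref{thm:bss} to the vectors $\sqrt{r_i}(1,\Pi u_i)$, and let $r_i'$ be proportional to $s_ir_i$. Then $\sum_is_ir_i\le9$. A variance is the least mean square distance to a constant, so every linear function of $\Pi u_i$ keeps at least one ninth of its variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $V$. By Lemma~\ref{lm:minimax}, choose $r$ with $\Lambda(V;r)\ge\Lambda(V)/2$. After scaling and rotating, an optimal $T$ has the form $Te_j=w_j^{-1/2}b_j$, where the $b_j$ are $|\cdot|_r$-orthonormal and $\sum_jw_j=1$.

Almost surely, the restriction of $\|\cdot\|$ to $V_0$ has a gradient at $Tg$. Extend this gradient to a functional $\eta(g)$ of norm one on $\R^n$, choosing the extension of least Euclidean length for measurability. Define $U:\R^n\to\R^d$ by $Ux=\E[\ip{\eta}{x}g]$.

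Perturb $Te_j$ in the direction $b_l$. The derivative of $\E\|Tg\|$ is $(Ub_l)_j$. The derivative of $\|T^{-1}\|_{\HS}$ is $-w_j^{3/2}$ if $l=j$, and zero otherwise. Optimality gives
\[
Ub_j=\Lambda(V;r)\,w_j^{3/2}e_j.
\]
So the columns $u_i=Ue_i$ satisfy $\sum_{j<k}\sigma_j(u;r)^{2/3}\ge\Lambda(V;r)^{2/3}$. Take $r'$ from Lemma~\ref{lm:sparse}, with support $S$, and let $s_j$ be the nonzero values $\sigma_j(u;r')$. Then
\begin{equation}\label{eq:cert}
\Bigl(\sum_js_j^{2/3}\Bigr)^{3/2}\ge c\,\Lambda(V).
\end{equation}

\emph{Upper bound.}
Let $L,R$ be admissible for $\Lambda(\R^S)$. For every Euclidean contraction $B$ from $\R^d$ to the domain of $L$,
\[
\tr(ULB)=\E\ip{\eta}{LBg}\le\E\|LBg\|\le\E\|Lg\|.
\]
So the trace norm of $UL$ is at most $\E\|Lg\|$. On $(\R^S_0,|\cdot|_{r'})$ we have $U=ULR$ and $\|R\|_{\HS}\le1$. H\"older's inequality for Schatten norms, with $\frac32=1+\frac12$, bounds the left side of~\eqref{eq:cert} by $\E\|Lg\|$. Thus $\Lambda(V)\le C\Lambda_k$ for every $V$, and~\eqref{eq:upper} applies.

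\emph{Lower bound.}
Let $V$ be a coordinate subspace that attains $\Lambda_k$. Take singular vectors $Ub'_j=s_jv_j$, where the $b'_j\in\R^S_0$ are $|\cdot|_{r'}$-orthonormal and the $v_j$ are orthonormal. Apply Theorem~\ref{thm:lower} to
\[
x_j=s_j^{1/3}b_j',\qquad y_j=U^Tv_j=\E[\ip{v_j}g\,\eta].
\]
Then $\alpha_j=s_j^{4/3}$, and $X\le(\sum_js_j^{2/3})^{1/2}$ by~\eqref{eq:cs}. Averages over signs are at most $\sqrt{\pi/2}$ times Gaussian averages, and $\|\eta\|_S^*\le1$, so $Y\le\sqrt{\pi/2}\,\kappa_k$. We get $\Err(k,K)\ge c(\sum_js_j^{2/3})^{3/2}/(\kappa_kK)$, and~\eqref{eq:cert} completes the proof.
\end{proof}

\section{Learning mixtures of any dimension under a Euclidean norm}\label{sec:euclid}

Suppose that $\|x\|=|Ax|$, where $A$ has columns $a_i$. Put $\Gamma_h=\max_r\sum_{j<h}\sigma_j(a;r)$.

\begin{theorem}\label{thm:euclid}
For every Euclidean ground norm and all $k$ and $K$,
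\[
\frac{c\,\Gamma_{\min(k,K)}}{K}\le\Err(k,K)\le\frac{C\,\Gamma_{\min(k,K)}}K.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Let $h=\min(k,K)$. By Lemma~\ref{lm:sparse}, some $r$ on at most $h$ letters has nonzero principal standard deviations $s_j$ with $\sum_js_j\ge\Gamma_h/30$. Take singular vectors $Ab_j=s_jv_j$. Apply Theorem~\ref{thm:lower} to $x_j=\sqrt{s_j}\,b_j$ and $y_j=\sqrt{s_j}\,A^Tv_j$. Then $\alpha_j=s_j^2$, and both $X$ and $Y$ are at most $(\sum_js_j)^{1/2}$. Hence $\Err(k,K)\ge c\sum_js_j/K$.

\emph{Upper bound for $k\le K$.}
Let $s_j$ and $b_j$ be the singular values and vectors of $A$ on $(V_0,|\cdot|_r)$. Then $s_j\le\sigma_j(a;r)$. The choice $Te_j=b_j/\sqrt{s_j}$ shows that $\Lambda(V;r)\le\sum_js_j$. Lemma~\ref{lm:minimax} gives
\begin{equation}\label{eq:gamma}
\Lambda(V)\le\sqrt2\,\Gamma_{\dim V},
\end{equation}
and~\eqref{eq:upper} applies.

\emph{Upper bound for $k>K$.}
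Choose $K$ of the points $a_i$ greedily, starting from $a_1$, each as far as possible from the affine hull of its predecessors. These distances do not increase. Let $\delta$ be the last one, so that every $a_i$ is within $\delta$ of the final affine hull. On that hull, the uniform distribution on the chosen points has covariance determinant at least $\delta^{2(K-1)}K^{-K}$. By the AM--GM inequality, $\Gamma_K\ge c\,\delta\sqrt K$.

Let $\Pi$ be the orthogonal projection onto the directions of the hull. We estimate $\Pi Ap$ and $(I-\Pi)Ap$ by separate channels of degree $\lfloor K/2\rfloor$. For the second, average $(I-\Pi)a_i$ over a snapshot. All these vectors are within $\delta$ of $(I-\Pi)a_1$, so the expected error is $O(\delta/\sqrt K)=O(\Gamma_K/K)$.

For the first, consider the Euclidean norm with features $(\Pi a_i,te_i)$, where $t>0$. Since $\Pi$ has rank $K-1$, the sum of all their principal standard deviations is at most $\Gamma_K+t\sqrt n$. For small $t$, \eqref{eq:gamma} gives $\Lambda(\R^n)\le2\Gamma_K$ for this norm. Theorem~\ref{thm:upper} then estimates $\Pi Ap$ with expected error $O(\Gamma_K/K)$. Adding the two estimates of the parts of $Ap$ and coupling through the sum proves the bound.
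\end{proof}

\section{Three families of ground norms}\label{sec:examples}

\begin{corollary}
Let $h=\min(k,K)$.
\begin{enumerate}
\item[(i)] Let the letters be the leaves of a complete binary tree in which the edges entering depth $s$ have length $2^{-s}$. For the earthmover distance on this tree, $\Err(k,K)=\Theta(\log^{3/2}h/K)$.
\item[(ii)] Let the alphabet be $[m]^D$, with $m$ a power of two. Let $F_x(t)=\sum_{i\le t}x_i$, where the order is coordinatewise, and let $\|x\|^2=m^{-D}\sum_tF_x(t)^2$. Then $\Err(k,K)=\Theta_D(\log^Dh/K)$.
\item[(iii)] For the $L_q$ norm with $1\le q<\infty$, and $k\le K$, we have $\Err(k,K)=\Theta_q(k^{1/q}/K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The norm is $\sum_v2^{-|v|}|x(v)|$, summed over the nodes other than the root. Here $|v|$ is the depth of $v$, and $x(v)$ is the mass below it. Put $\ell=\lfloor\log_2h\rfloor$, and let $S$ contain one leaf below each node of depth $\ell$.

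For $|v|<\ell$, let $\chi_v$ equal $1$ below the left child of $v$, $-1$ below the right child, and $0$ elsewhere. Take $y_v=2^{-|v|}\chi_v$ and $x_v=2^{-\ell}\chi_v1_S$. Then $\alpha_v=4^{-|v|}$, so $\sum_v\sqrt{\alpha_v}=\ell$. Also $X=\sqrt\ell$ and $Y\le2$. Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, first let $k\le K$ and fix $k$ leaves. Give $R$ the row $x\mapsto\beta_{|v|}x(v)$ for each non-root node $v$ whose subtree contains one of them. Here $\beta_s^2=1/(2\ell)$ for $s\le\ell$, and $\beta_s^2=2^{\ell-s-1}$ for $s>\ell$. Let $L$ undo this scaling, with values in the weighted $L_1$ space on the nodes. Then $\Lambda_k\le\sum_s\min(2^s,k)2^{-s}/\beta_s=O(\ell^{3/2})$, and Theorem~\ref{thm:general} applies. If $k>K$, first move each letter to the leaf of $S$ in its subtree. This moves every distribution by $O(1/K)$ and preserves equality of snapshot laws.

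(ii) We use the dyadic and tensor product arguments of~\cite{MNT}. Let $m'$ be the largest power of two with $(m')^D\le h$, and let $r$ be uniform on the subgrid $\{1,1+m/m',\dots\}^D$. In orthonormal bases, $x\mapsto F_x$ is the $D$th tensor power of $1/m'$ times the triangular all-ones matrix. The $j$th singular value of this scaled matrix is $(2m'\sin\frac{(2j-1)\pi}{4m'+2})^{-1}\in[\frac1{\pi j},1]$. Restricting to sum zero lowers the trace norm by at most $1$. So $\Gamma_h\ge(\ln m'/\pi)^D-1$. Two opposite corners also give $\Gamma_h\ge c$. Theorem~\ref{thm:euclid} gives the lower bound.

By Theorem~\ref{thm:euclid}, we may assume $k\le K$ for the upper bound. Given $k$ letters, replace each coordinate by its rank, and put $\ell=\lceil\log_2k\rceil+1$. Each letter lies in at most $\ell^D$ dyadic boxes, and each orthant is a disjoint union of at most $\ell^D$ of them. Let $R$ be $\ell^{-D/2}$ times the incidence matrix of the boxes, and let $L$ reassemble $F_x$. Every entry of $Lg$ has variance at most $\ell^{2D}$, so $\Lambda_k\le\ell^D$.

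(iii) For the lower bound, take $x_j=y_j=e_{2j-1}-e_{2j}$ for $j\le d=\lfloor k/2\rfloor$. Then $\alpha_j=2$, $X=2d$ and $Y\le(2d)^{1-1/q}$. For the upper bound, take $L$ and $R$ to be the identity on $\R^S$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lm:window}}\label{app:window}

Call coordinate $a$ of $f$ \emph{bad} if $|f_a|>1/2$, and let $\beta(f)$ be the fraction of bad coordinates. The window is a product of two factors. The first suppresses points of large Euclidean norm, and the second suppresses bad coordinates.

\paragraph{The radial factor.}
Let $b$ be the probability density on $\R^N$ proportional to $(1-[\zeta]_2^2)_+^{3N/2}$. By the Bochner--Riesz formula~\cite[Chapter IV]{SW}, its characteristic function is
\[
\varphi(f)=(2N)!\,(2/s)^{2N}J_{2N}(s),\qquad s=N[f]_2.
\]
The Bessel function satisfies $|J_{2N}|\le1$, so $|\varphi(f)|\le(4/[f]_2)^{2N}$. The ball $\{[f]_2\le1\}$ has volume $v\le(2\pi e)^{N/2}$. Plancherel and Cauchy--Schwarz give $\int\varphi^2=(2\pi)^N\int b^2\ge(2\pi)^N/v$. A random vector $\xi$ with density proportional to $\varphi^2$ therefore satisfies
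\[
\Pr\bigl[[\xi]_2>t\bigr]\le\frac{v^2}{(2\pi)^N}\,4^{4N}t^{-3N}\le(9/t)^{3N}.
\]

Let $\chi(f)=\Pr[[f-\xi]_2\le19]$. Then $0\le\chi\le1$, $\chi\ge1/2$ on $Q$, and $\widehat\chi$ is supported in $\{[\zeta]_2\le2\}$. We claim that
\begin{equation}\label{eq:radial}
\chi(f)G(f)\le\exp\bigl(29N\beta(f)^{1/4}\bigr).
\end{equation}
Put $t=[f]_2$. By Cauchy--Schwarz, $G(f)\le T_N(1+2t\sqrt{\beta(f)})$. If $t\le200$, use $T_N(1+u)\le e^{N\sqrt{2u}}$. If $t>200$, then $\chi G\le(18/t)^{3N}(2+4t)^N\le1$. This proves~\eqref{eq:radial}.

\paragraph{The coordinate factor.}
Here $\|\cdot\|_2$ denotes the $L_2$ norm of a function. Take $\psi$ from Theorem~\ref{thm:ingham} and a large absolute constant $B$. For $j\ge1$ put
\[
\lambda_j=B^22^{0.9j},\qquad \epsilon_j=\exp(-B2^{0.8j}),\qquad t_j=\lfloor2^{-j}N\rfloor+1.
\]
Let $\psi_j$ be the part of $\psi$ with frequencies in $[-\lambda_j,\lambda_j]$. For large $B$ we have $\|\psi-\psi_j\|_2\le\epsilon_j$ and $e2^j\le\epsilon_j^{-1/4}$ for all $j$. Consequently
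\begin{equation}\label{eq:binom}
\binom N{t_j}\epsilon_j^{2t_j}\le(e2^j\epsilon_j^2)^{t_j}\le\epsilon_j^{t_j}\le\exp(-B2^{-0.2j}N).
\end{equation}

Let $\Omega_j$ be the set of $\zeta\in\R^N$ with at most $2^{-j}N$ coordinates of modulus above $\lambda_j$. Let $\Psi_l$ be the part of $\psi^{\otimes N}$ with frequencies in $\bigcap_{j\ge l}\Omega_j$, and let $\Psi=\Psi_1$. Every frequency $\zeta$ of $\Psi$ satisfies
\[
[\zeta]_{1.1}^{1.1}\le\lambda_1^{1.1}+\sum_{j\ge1}2^{-j}\lambda_{j+1}^{1.1},
\]
and the sum converges because $0.9\cdot1.1<1$. By a union bound and~\eqref{eq:binom}, the part of $\psi^{\otimes N}$ with frequencies outside $\Omega_j$ has norm at most $\epsilon_j^{t_j/2}$. Hence
\begin{equation}\label{eq:close}
\|\Psi-\psi^{\otimes N}\|_2\le\sum_j\epsilon_j^{1/2}\le\frac12,\qquad\|\Psi-\Psi_l\|_2\le\sum_{j<l}\epsilon_j^{t_j/2}.
\end{equation}

For $j\ge0$ let $E_j=\{f:2^{-j-1}<\beta(f)\le2^{-j}\}$. These sets partition the complement of $Q$, and $E_j$ is empty unless $2^j\le N$. Fix such a $j$ and put $l=j+2$.

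Split the frequencies of $\Psi_l$ according to the set $I=\{a:|\zeta_a|>\lambda_l\}$. Given $I$, membership in $\bigcap_{i\ge l}\Omega_i$ depends only on the coordinates in $I$. Therefore
\[
\Psi_l=\sum_{|I|\le2^{-l}N}\Phi_I\otimes\psi_l^{\otimes([N]\setminus I)},\qquad\|\Phi_I\|_2\le1.
\]
The number of terms is at most $(e2^l)^{2^{-l}N}\le\epsilon_l^{-t_l/4}$. A point of $E_j$ has at least $t_l$ bad coordinates outside $I$. Outside $[-\frac12,\frac12]$ the function $\psi$ vanishes, so $\psi_l$ has norm at most $\epsilon_l$ there. By a union bound and~\eqref{eq:binom}, each term has norm at most $\epsilon_l^{t_l/2}$ on $E_j$. Thus $\|\Psi_l1_{E_j}\|_2\le\epsilon_l^{t_l/4}$. Together with~\eqref{eq:binom} and~\eqref{eq:close}, this gives
\begin{equation}\label{eq:leak}
\|\Psi1_{E_j}\|_2\le(j+2)\exp\bigl(-\tfrac B8\,2^{-0.2j}N\bigr).
\end{equation}

\paragraph{The product.}
Let $W_0=\chi|\Psi|^2$. Its Fourier transform is supported in the sum of the Fourier supports of $\chi$, $\Psi$ and $\overline\Psi$. Since $[\zeta]_{1.1}\le[\zeta]_2$, this sum lies in $\{[\zeta]_{1.1}\le C_0\}$ for an absolute constant $C_0$. By~\eqref{eq:close}, $\int_QW_0\ge1/8$.

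On $E_j$ we have $\beta^{1/4}\le2^{-0.2j}$, and $2^{-0.2j}N\ge2^{0.8j}$ whenever $E_j$ is nonempty. For large $B$, \eqref{eq:radial} and~\eqref{eq:leak} give
\[
\int_{\R^N\setminus Q}GW_0\le\sum_{j\ge0}(j+2)^2\exp\bigl(-(\tfrac B4-29)2^{0.8j}\bigr)\le\frac1{800}.
\]
So $W=W_0/\int W_0$ has the required properties. \qed

\section{Proof of Lemma~\ref{lm:phase}}\label{app:phase}

If $M/\ell^2\le\delta$, take $P=1$. Otherwise define $F$ by
\[
F(\sin^2\theta)=\Bigl(\frac{\sin\ell\theta}{\ell\sin\theta}\Bigr)^2=\frac1{\ell^2}\sum_{a,b=1}^\ell\cos2(a-b)\theta.
\]
This is a polynomial of degree $\ell-1$. For $u\in[0,1]$ it satisfies $0\le F(u)\le1$, $\ell^2uF(u)\le1$ and $1-F(u)\le\ell^2u$.

Put $m=\lceil8eM/\ell^2+\log_2(3/\delta)\rceil$ and $H(u)=\Pr[\mathrm{Bin}(2m,F(u))\ge m]$. Then $H\le(4F)^m$ and $1-H\le(4(1-F))^m$. Let $E$ be the Taylor polynomial of $e^{\ii Mu}$ of degree $m-1$. On $[0,1]$,
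\[
H(u)\,|E(u)-e^{\ii Mu}|\le(4F(u))^m(eMu/m)^m\le2^{-m}.
\]
For $u\le1/(8\ell^2)$ we also have $1-H(u)\le2^{-m}$. So $P=HE/(1+2^{-m})$ is bounded by $1$ on $[0,1]$, and its error on $[0,1/(8\ell^2)]$ is at most $3\cdot2^{-m}\le\delta$. Its degree is at most $2m\ell$, which is $O(M/(\ell\delta^2))$ because $M/\ell^2>\delta$. \qed

\end{document}
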